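# A Short Proof of Quadratic Convergence for Regularized Newton Methods with Singular Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Fukushima, Qi and Yamashita proved that exact and inexact regularized Newton methods converge locally and quadratically for a convex $LC^2$ function whose gradient norm provides a local error bound. We give a short, self-contained proof of their theorem under the same assumptions. To each iterate we attach a ball whose radius is a fixed multiple of the regularization parameter, and we show that these balls are nested. This confines the iterates, produces their limit and bounds the error. For a globally Lipschitz Hessian and an Armijo parameter below $1/2$, the same balls show that the line search version eventually takes only unit steps if the error bound holds near an accumulation point.

## 1 Introduction

Let $f:R^n\to R$ be convex, and suppose that the problem

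$$\min f(x),\qquad x\in R^n \tag{1.1}$$

has a nonempty solution set $X$. We write $g=\nabla f$ and $G=\nabla^2f$, and assume that $f$ is $LC^2$ on an open set $S\supset X$. This means that $G$ exists on $S$ and that, for some $L>0$,

$$\|G(x)-G(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in S. \tag{1.2}$$

Norms are Euclidean. By convexity, $G$ is positive semidefinite on $S$, and $X$ is the set of zeros of $g$ in $S$. Solutions may be nonisolated, and $G$ may be singular at all of them. The following condition takes the place of nonsingularity.

**Definition 1.1** *We say that $\|g(x)\|$ provides a local error bound near $\bar x\in X$ if, for some $m>0$ and all $x$ in some neighborhood of $\bar x$,*

$$\|g(x)\|\ge m\,\mathrm{dist}(x,X). \tag{1.3}$$

Yamashita and Fukushima [8] used such a condition to analyze the Levenberg-Marquardt method. Li, Fukushima, Qi and Yamashita [3] then considered the iteration $x_{k+1}=x_k+d_k$, where $d_k$ is an exact or suitably accurate solution of

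$$(G(x_k)+\mu_kI)d+g(x_k)=0,\qquad \mu_k=C\|g(x_k)\|, \tag{1.4}$$

and $C>0$ is arbitrary. Their main result [3, Theorem 3.2] is that, under (1.3), a sequence started close to $\bar x$ converges quadratically to a solution. The proof splits the spectrum of $G(x_k)$ by matrix perturbation theory and estimates two components of $d_k$ separately. This leads to

$$\|d_k\|=O(\mathrm{dist}(x_k,X)),\qquad \mathrm{dist}(x_{k+1},X)=O(\mathrm{dist}(x_k,X)^2). \tag{1.5}$$

It is known that the spectral splitting can be avoided. Fischer [1] gave a general framework for methods whose steps obey the first estimate in (1.5), and related results for monotone equations appear in [10, 11]. Step bounds for proximal Newton methods were obtained by Yue, Zhou and So [9, Lemma 4] and by Mordukhovich, Yuan, Zeng and Zhang [4, Lemma 4.1]. For a related family of methods, Yamakawa and Yamashita [7] derive the step bound from two resolvent inequalities, add a lower bound on the step, and then conclude as in [3].

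The most direct treatment known to us is that of Lee and Wright [2, Section 2], who study generalized equations. They compare the new iterate with a nearby solution, derive recursions for the residual and the distance, and sum the steps to prove convergence of the iterates. Their error bound is assumed on a whole set $\{x:\|g(x)\|\le\epsilon\}$, so they need not keep the iterates near $\bar x$. This assumption does not follow from (1.3). For instance, the function $\frac12x_1^2+\max\{|x_2|-1,0\}^4$ from [3] satisfies (1.3) near the origin, but on no such set.

Even with a short proof of the step bound, an argument through (1.5) has three further tasks. First, it must convert between $\|g\|$ and the distance to $X$ in both directions, using (1.3) at both $x_k$ and $x_{k+1}$. Second, it must keep the iterates in the region where (1.3) is valid, usually by an induction on sums of step lengths. Third, it must pass from distances to the iterates themselves, by a Cauchy argument and an estimate of the tails of $\sum d_k$.

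The proof below avoids (1.5). It rests on a single assertion: for a suitable constant $a$, *the closed balls with centers $x_k$ and radii $2a\mu_k$ are nested*. Its features are the following.

- The only recursion is for $\mu_k$. The error bound is used once, at the current iterate.
- One inclusion of balls replaces the confinement argument, the Cauchy argument and the tail estimates. No series and no lower bound on $\|d_k\|$ appear.
- The only tools are one Taylor estimate and the inequality $\|(G+\mu I)v\|\ge\mu\|v\|$. No matrix is decomposed or inverted.
- The exact method and both inexact methods of [3] are treated together, with explicit constants.

The theorem is that of [3], and the separate ingredients have precedents. The comparison in Lemma 3.1 (i) is the smooth form of the one in [2, Lemma 2.1], which generalizes [4, 9]. A recursion for the residual alone occurs in [2, Theorem 2.4], and is classical for equations with surjective Jacobian; see Polyak and Tremba [6]. Nested balls are the geometric form of Kantorovich's majorant principle; see Ortega [5]. Our contribution is to combine these ideas so that the three tasks above need no separate treatment.

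Section 2 records two elementary inequalities. Section 3 proves the main theorem. Section 4, which is not needed for that theorem, recovers the results of [3] on the line search method.

## 2 Preliminaries

Fix $C>0$. For $x\in S$ and $s\in R^n$, put

$$\mu(x)=C\|g(x)\|,\qquad R_x(s)=(G(x)+\mu(x)I)s+g(x).$$

Thus $R_x(s)$ is the residual of a trial step $s$ in the system (1.4) at $x$.

**Lemma 2.1** *Let $x\in S$, and write $\mu=\mu(x)$ and $R=R_x$.*

*(i) For all $s,s'\in R^n$,*

$$\mu\|s-s'\|\le\|R(s)-R(s')\|. \tag{2.1}$$

*(ii) If the segment from $x$ to $x+s$ lies in $S$, then*

$$\|R(s)-g(x+s)\|\le\mu\|s\|+L\|s\|^2. \tag{2.2}$$

**Proof** For $v=s-s'$, positive semidefiniteness gives

$$\mu\|v\|^2\le v^T(G(x)+\mu I)v\le\|v\|\,\|R(s)-R(s')\|,$$

which proves (i). For (ii), apply (1.2) to

$$R(s)-g(x+s)=\mu s+\int_0^1\big(G(x)-G(x+\tau s)\big)s\,d\tau.\qquad\square$$

## 3 Local Quadratic Convergence

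A subscript $k$ on $g$, $G$ or $\mu$ denotes evaluation at $x_k$. Fix $\alpha\in[0,1)$ and $\beta\ge0$.

**Inexact Regularized Newton Method (IRM):** If $g_k=0$, take $d_k=0$. Otherwise take any $d_k$ with

$$\|(G_k+\mu_kI)d_k+g_k\|\le\alpha\mu_k\|d_k\|+\beta\mu_k^2. \tag{3.1}$$

Set $x_{k+1}=x_k+d_k$.

The exact method is the case $\alpha=\beta=0$. Method IRM I of [3], whose residual is $O(\mu_k^2)$, is the case $\alpha=0$, with $\beta$ the constant in the $O$-term. Method IRM II of [3] is the case $\beta=0$.

Suppose that (1.3) holds near $\bar x\in X$, and set

$$\kappa=\frac1{Cm},\qquad a=\frac{2\kappa+L\kappa^2+\beta}{1-\alpha},\qquad b=C(2a+La^2+\beta).$$

Since $\mu$ is continuous and $\mu(\bar x)=0$, every sufficiently small closed ball $U\subset S$ of positive radius about $\bar x$ satisfies

$$\mathrm{dist}(x,X)\le\kappa\mu(x)\quad\text{and}\quad b\mu(x)\le\tfrac12\qquad\text{for all }x\in U. \tag{3.2}$$

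Fix such a ball $U$, and for $x\in S$ define

$$B(x)=\{y\in R^n:\|y-x\|\le2a\mu(x)\}.$$

The idea of the next lemma is that the step to the nearest solution has a small residual, just as $d_k$ does. By (2.1), the two steps cannot be far apart.

**Lemma 3.1** *In this setting, let $B(x_k)\subset U$ and let $d_k$ be chosen as in IRM. Then*

*(i) $\|d_k\|\le a\mu_k$;*

*(ii) $\mu(x_k+d_k)\le b\mu_k^2\le\frac12\mu_k$;*

*(iii) $B(x_k+d_k)\subset B(x_k)$.*

**Proof** Drop the index $k$ and write $R=R_x$. We may assume $\mu>0$, since otherwise $d=0$. As $B(x)\subset S$, inequality (2.2) holds whenever $\|s\|\le2a\mu$.

By (3.2), there is a vector $e$ with $g(x+e)=0$ and $\|e\|\le\kappa\mu\le a\mu$. Taking $s=e$ in (2.2) gives $\|R(e)\|\le(\kappa+L\kappa^2)\mu^2$. Hence, by (2.1) and (3.1),

$$\mu\|d\|\le\mu\|e\|+\|R(e)\|+\|R(d)\|\le(2\kappa+L\kappa^2+\beta)\mu^2+\alpha\mu\|d\|,$$

which is (i). Taking $s=d$ in (2.2), and using (3.1) and (i), gives

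$$\|g(x+d)\|\le\|R(d)\|+\mu\|d\|+L\|d\|^2\le(2a+La^2+\beta)\mu^2.$$

Together with (3.2), this is (ii). Finally, (i) and (ii) give $\|d\|+2a\mu(x+d)\le2a\mu$, which is (iii). $\square$

The main theorem of [3] now follows.

**Theorem 3.2** *Let $f$ be convex and $LC^2$ on an open set containing $X$, and let $\|g(x)\|$ provide a local error bound near $\bar x\in X$. Fix $C>0$, $\alpha\in[0,1)$ and $\beta\ge0$. Then there are a neighborhood $V$ of $\bar x$ and a constant $c$ such that every sequence generated by IRM from $x_0\in V$ converges to a point $x^*\in X$ and satisfies*

$$\|x_{k+1}-x^*\|\le c\|x_k-x^*\|^2\qquad\text{for all }k\ge0.$$

**Proof** Let $V=\{x\in U:B(x)\subset U\}$. This is a neighborhood of $\bar x$, because $\mu(x)\to0$ as $x\to\bar x$. For $x_0\in V$, Lemma 3.1 gives inductively

$$U\supset B(x_0)\supset B(x_1)\supset\cdots,\qquad \mu_{k+1}\le b\mu_k^2\le\tfrac12\mu_k.$$

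These closed balls shrink to a point $x^*$. Thus $x_k\to x^*$ and $\mu(x^*)=\lim\mu_k=0$, so $x^*\in X$. The function $\mu$ is Lipschitz on $U$ with constant $M=C\max_U\|G\|$, so $\mu_k\le M\|x_k-x^*\|$. Since $x^*\in B(x_{k+1})$,

$$\|x_{k+1}-x^*\|\le2a\mu_{k+1}\le2ab\mu_k^2\le2abM^2\|x_k-x^*\|^2.\qquad\square$$

## 4 Global Convergence and the Unit Stepsize

In this section we take $S=R^n$, as is done in [3], and consider the line search method proposed there.

**Globalized Inexact Regularized Newton Method (GIRM):** Fix $C>0$, $\alpha,\sigma,\rho\in(0,1)$ and $x_0\in R^n$. For $k=0,1,\dots$, do the following.

**Step 1:** Choose $d_k$ as in IRM with $\beta=0$.

**Step 2:** Let $\lambda_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ with

$$f(x_k+td_k)\le f(x_k)+\sigma t\,g_k^Td_k. \tag{4.1}$$

**Step 3:** Set $x_{k+1}=x_k+\lambda_kd_k$.

If some $g_k$ vanishes, the sequence stays at a solution and both theorems below are trivial. We therefore assume $g_k\ne0$ for all $k$, and put

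$$H_k=G_k+\mu_kI,\qquad \Delta_k=-g_k^Td_k,\qquad \theta_k=\frac{L\|H_k\|\,\|d_k\|^3}{(1-\alpha)\|g_k\|^2}.$$

A single lemma, consisting of standard line search estimates, serves for both theorems.

**Lemma 4.1** *At every iteration of GIRM,*

$$\|d_k\|\le\frac1{(1-\alpha)C},\qquad \Delta_k\ge\frac{(1-\alpha)\|g_k\|^2}{4\|H_k\|}>0. \tag{4.2}$$

*Moreover, (4.1) holds for every $t\in(0,1]$ with $t(\frac12+\theta_k)\le1-\sigma$. In particular, $\lambda_k$ is well defined.*

**Proof** Drop the index $k$. The residual $r=Hd+g$ satisfies $\|r\|\le\alpha\mu\|d\|$, and $\mu\|d\|\le\|Hd\|$ by (2.1). Therefore

$$(1-\alpha)\mu\|d\|\le\|g\|\le2\|Hd\|.$$

Since $H$ is symmetric and positive definite, we also have

$$\Delta=d^THd-r^Td\ge d^TGd+(1-\alpha)\mu\|d\|^2\ge(1-\alpha)d^THd\ge(1-\alpha)\frac{\|Hd\|^2}{\|H\|}.$$

These two displays give (4.2) and $d^TGd\le\Delta$. By (4.2), $L\|d\|^3/6\le\theta\Delta$. Taylor's formula and (1.2) now yield, for $t\in(0,1]$,

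$$f(x+td)-f(x)\le-t\Delta+\frac{t^2}2d^TGd+\frac{Lt^3}6\|d\|^3\le-t\Delta\big(1-t(\tfrac12+\theta)\big).$$

The assertion about (4.1) follows. $\square$

The first consequence is [3, Theorem 4.3], which needs no error bound.

**Theorem 4.2** *Let $f$ be convex and $LC^2$ on $R^n$, with $X\neq\emptyset$. Then all accumulation points of a sequence generated by GIRM belong to $X$.*

**Proof** Suppose that a subsequence converges to a point where $g\neq0$. Along it, (4.2) shows that $\Delta_k$ is bounded away from zero and that $\theta_k$ is bounded. By Lemma 4.1,

$$\lambda_k\ge\min\Big\{1,\ \frac{\rho(1-\sigma)}{\frac12+\theta_k}\Big\},$$

so $\lambda_k$ is also bounded away from zero along the subsequence. Since $f(x_{k+1})\le f(x_k)-\sigma\lambda_k\Delta_k$ for all $k$, we get $f(x_k)\to-\infty$. This contradicts $X\ne\emptyset$. $\square$

The next theorem contains [3, Theorem 4.4], where the unit stepsize is obtained along a convergent subsequence.

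**Theorem 4.3** *Under the assumptions of Theorem 4.2, let $\{x_k\}$ be generated by GIRM with $\sigma<1/2$. Suppose that $\|g(x)\|$ provides a local error bound near an accumulation point $\tilde x$ of $\{x_k\}$. Then $\lambda_k=1$ for all sufficiently large $k$, and the whole sequence converges to $\tilde x$ quadratically.*

**Proof** By Theorem 4.2, $\tilde x\in X$. Use the notation of Section 3 with $\bar x=\tilde x$ and $\beta=0$. If $x_k\in V$, then $\|d_k\|\le aC\|g_k\|$ by Lemma 3.1 (i), and so

$$\theta_k\le\frac{L(aC)^3}{1-\alpha}\,\|H_k\|\,\|g_k\|.$$

The right-hand side is a continuous function of $x_k$ that vanishes at $\tilde x$ and does not depend on $U$. Choose $U$ so small that this function is at most $\frac12-\sigma$ on $U$. Then $x_k\in V$ implies $\lambda_k=1$ by Lemma 4.1, and hence $x_{k+1}\in V$ by Lemma 3.1 (iii).

Some iterate lies in $V$, because $V$ is a neighborhood of $\tilde x$. From that iterate on, GIRM coincides with IRM. By Theorem 3.2 the sequence converges quadratically, and its limit must be $\tilde x$. $\square$

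## 5 Concluding Remark

The main theorem of [3] reduces to two applications of (2.2), one application of (2.1), and the fact that nested closed balls with radii tending to zero meet in a point. Sections 2 and 3 use neither the values of $f$ nor the symmetry of $G$. The proof of Theorem 3.2 therefore applies unchanged to an equation $g(x)=0$, where $g:R^n\to R^n$ is monotone, has a locally Lipschitz Jacobian, and satisfies (1.3) near a point of its zero set $X$.
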